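# A self-tuned line attractor in strongly coupled rank-one networks with activity-dependent adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive rank-one network of Zheng, Miller and Fiete, the static coherent state gives way, below the chaos threshold, to a limit cycle between two wells. We ask what happens if this state loses stability while the wells are still too deep to leave. For Gaussian loadings, slow adaptation and a large outlier eigenvalue $\lambda$, this occurs for adaptation strengths between order $\lambda^{2/3}$ and $0.32\lambda$. We study the mean-field equations in a joint limit of strong coupling, slow adaptation and weak noise along the coherent mode. We prove that slowly raising the adaptation strength turns the fixed point into a line attractor of the membrane dynamics, with no tuning of weights or thresholds. Its endpoints and the distribution of activity along it are obtained in closed form. For noise-free networks with strong symmetric rank-one connectivity and sufficiently slow adaptation, we prove that almost every trajectory still fluctuates macroscopically. Its mean increments at lags up to $h$ are at least of order $h^{2/3}$, over a range of $h$ that widens with $\lambda$.

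## I. Introduction

Circuits that hold or integrate a continuous quantity are commonly modeled as line attractors [1,2]. A standard construction uses rank-one feedback and staggered neuronal thresholds, adjusted so that the recurrent input cancels the leak at every level of activity [3]. Much work has addressed how this adjustment could be made or avoided. Bistable units relax the required precision [4]. Homeostatic scaling can repair a ring attractor whose symmetry is broken by heterogeneity [5]. Feedback on the synaptic strengths can hold a network near marginal stability [6,7]. Random low-rank connectivity does not itself supply a line attractor: a rank-one network with centered Gaussian loadings has at most two stable fixed points [8,9].

Spike-frequency adaptation is usually studied as a way of making activity leave an attractor [10]. Zheng, Miller and Fiete [11] added firing-rate-driven adaptation to the Gaussian rank-one network and mapped out four dynamical regimes. When the random bulk is not chaotic, they find a direct transition from a static coherent state to a global oscillation between two symmetric wells. On this route the loss of stability and the escape from the well occur together.

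Here we ask whether the two events can separate, and what the network does in between. They separate widely at strong coupling, because weakly driven neurons destabilize the fixed point while strongly driven neurons hold the well in place. In the resulting window, with weak noise, adaptation builds the staggered thresholds of a line attractor. Each weakly driven neuron moves its threshold until it is active for a fraction of the time set by its loading. Different loadings require different fractions, so the network must spend time between any two of these thresholds. With weak noise it can only spend time where its drift vanishes. The drift therefore vanishes on a whole interval.

The closest earlier idea is metadynamics, in which a history-dependent bias is designed to flatten a free-energy landscape [12,13]. Our proof also draws on the variational description of such biases [14] and on the minimax structure of networks with negative feedback [15]. To our knowledge, neither the formation of a line attractor by adaptation in a random network nor the noise-free bound below has been established before.

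## II. Model

We measure time in units of the adaptation time $\tau_a$ and set $\epsilon=\tau_m/\tau_a$. The network of Ref. [11] is
$$
\epsilon\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)-a_i,\qquad \dot a_i=-a_i+\beta\phi(x_i),\tag{1}
$$
with $\phi=\tanh$ and $J_{ij}=gW_{ij}/\sqrt N+m_in_j/N$. The loadings are jointly Gaussian and centered. We normalize $\operatorname{Var}m=1$ and write $\lambda=\operatorname{Cov}(m,n)$.

We add a common white noise along $m$ to the mean-field equations of Ref. [11]:
$$
\epsilon\,dx=(-x-a+\lambda m\kappa+g\eta)\,dt+\lambda m\sqrt{2T\epsilon}\,dw,\qquad \kappa=\mathbb E[m\phi(x)].\tag{2}
$$
Here $\kappa$ is the overlap divided by $\lambda$, and $\sqrt T$ measures the noise relative to the recurrent input. The symbol $\mathbb E$ averages over neurons at a fixed Brownian path $w$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Of the bulk input $\eta$ we use only that it is nonanticipating and that $\|\eta\|\le1$. Since $\phi$ is odd, we flip the neurons with $m<0$ and take $m$ half-normal, with mean $\bar m=\sqrt{2/\pi}$.

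Set $b=\beta/\lambda$, $A=a/\lambda$ and $x=\lambda(my-B)$. The dynamics become
$$
\epsilon\,dy=(\kappa-y)\,dt+\sqrt{2T\epsilon}\,dw,\qquad \epsilon\dot B=-B+A-\frac g\lambda\eta,\qquad \dot A=-A+b\phi .\tag{3}
$$
Thus $y$ is the filtered overlap, and a neuron is active when $y$ exceeds its threshold $B/m$. The drift is $\kappa-y=-V'(y,B)$, where
$$
V(y,B)=\frac{y^2}2-\frac1\lambda\mathbb E\log\big[2\cosh\lambda(my-B)\big].\tag{4}
$$
The energy $V$ is concave and 1-Lipschitz in $B$, with gradient $\phi$, and $V''\le1$. Its strong-coupling limit $V_\infty=y^2/2-\mathbb E|my-B|$ satisfies $V\le V_\infty\le V+1/\lambda$.

If the neurons with $m<\mu$ are at $-1$ and the others at $+1$, the overlap is
$$
\Gamma(\mu)=\mathbb E[m\operatorname{sgn}(m-\mu)]=\bar m\,(2e^{-\mu^2/2}-1).
$$
The product $\mu\Gamma(\mu)$ increases up to its maximum $b_*\approx0.322$, reached at $\mu_*\approx0.626$. With $y_*=\Gamma(\mu_*)\approx0.514$, the function
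$$
\Lambda(y)=y\,\Gamma^{-1}(y)=y\sqrt{2\log\frac{2\bar m}{\bar m+y}}\tag{5}
$$
decreases from $b_*$ to $0$ on $[y_*,\bar m]$. We denote its inverse by $Y$, so that $Y(b)=\bar m-b^2/\bar m+O(b^4)$, and we put $I=[y_*,1]$.

## III. Dynamical regimes

This section states the results in the order in which they appear as $\beta$ grows at large $\lambda$.

*Static coherent state.* For $g=T=0$ and slow adaptation, the nonzero fixed points lose stability at $\beta\sim(15\lambda^2/\pi)^{1/3}$. For any fixed $b<b_*$ and large $\lambda$, each well nevertheless contains a trapping region (Sec. IV).

*Self-tuned line attractor.* With weak noise, the state that fills this window can be found exactly.

**Theorem 1.** *Fix $b\in(0,b_*)$. In Eq. (3), let $T\to0$ with*
$$
\epsilon\le T^8,\qquad T\log(1/\epsilon)\to0,\qquad \lambda\ge\max(T^{-3},g/\epsilon).\tag{6}
$$
*Start from the unadapted state $y=\bar m$, $A=B=0$, and raise the adaptation strength as $\beta(t)=\lambda\min(T^2t,b)$. There is $c>0$ such that the following limits hold in probability, uniformly over $b/T^2\le t\le e^{c/T}$.*

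*(i) Uniformly in $z\in I$, the drift $-V'(z,B(t))$ converges to*
$$
v_b(z)=\begin{cases}\Gamma(b/z)-z>0,& z<Y(b),\\ 0,& Y(b)\le z\le\bar m,\\ \bar m-z<0,& z>\bar m.\end{cases}\tag{7}
$$

*(ii) The distribution of $\kappa$ over the time window $[t,t+1]$ converges weakly to a law $\nu_b$ on $[Y(b),\bar m]$. This law has an atom of mass $1/2$ at $\bar m$, and*
$$
\nu_b(\kappa\le z)=\frac12\Big(1-\frac{\Lambda(z)}b\Big),\qquad Y(b)\le z<\bar m.\tag{8}
$$

Part (i) is the sense in which the network has a line attractor. Suppose that the noise is switched off and a pulse along $m$ moves $y$ to any point of $[Y(b),\bar m]$. The network then holds that value, up to $o(1)$, for a diverging number of membrane times. Perturbations of $B$ decay within a few membrane times by Eq. (3). Part (ii) shows that the overlap fluctuates by an amount of order one although the noise vanishes. The exponents in (6) have not been optimized.

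*Rough noise-free fluctuations.* Macroscopic fluctuations persist when there is no noise at all. We measure them by
$$
S(h)=\liminf_{t\to\infty}\frac1{th}\int_0^t\!\int_0^h|\kappa(t_0+t')-\kappa(t_0)|\,dt'\,dt_0 .
$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider Eq. (1) with $g=0$, $n_i=\lambda m_i$ and $C\lambda^{2/3}\le\beta\le\lambda$. With probability tending to one as $N\to\infty$, the loadings are such that for all $\epsilon<\epsilon_0(\lambda,\beta,m_1,\dots,m_N)$ and Lebesgue-almost every initial condition,*
$$
S(h)\ge c\,\min\{(bh)^{2/3},\,b^2\}\qquad\text{for all }h\ge C/\beta.\tag{9}
$$

At long lags this matches, up to a constant, the upper bound $O(b^2)$ for trajectories in the trapping region. At the shortest lag it shows that the total variation of $\kappa$ per adaptation time is at least of order $b\lambda^{1/3}$. At fixed $b$ and large $\lambda$, the attractor therefore cannot be a simple relaxation cycle with period of order $\tau_a$.

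Section IV locates the window. Sections V and VI prove Theorem 1, and Sec. VII proves Theorem 2. Section VIII removes the slow ramp when $b$ is small.

## IV. Fixed-point instability and confinement

We first compare the two boundaries in the mean-field equations with $g=T=0$. The positive fixed point satisfies $x^*+\beta\phi(x^*)=\lambda m\kappa^*$. Its coherent eigenvalues solve $L(s)=1$, where [11]
$$
L(s)=\lambda\,\mathbb E\,\frac{m^2\phi'}{1+\epsilon s+\beta\phi'/(1+s)} .
$$
Define the instantaneous loop gain
$$
R=\lambda\,\mathbb E[m^2\phi'(x)].\tag{10}
$$
For $\operatorname{Re}s\ge0$ the denominator in $L$ has real part at least one, so $|L|\le R$ and the fixed point is linearly stable when $R<1$. If $R>1$ and $\epsilon$ is small, then $L(s)>1$ for $1+\beta\ll s\ll1/\epsilon$. Since $L(\infty)=0$, there is a positive eigenvalue.

As $\beta\to\infty$ with $b\to0$, we have $\kappa^*\to\bar m$. The substitution $u=\phi(x^*)$ gives
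$$
R=\frac{\bar m}{\lambda^2\kappa^{*3}}\int_0^1(\beta u+\operatorname{artanh}u)^2\,[1+\beta(1-u^2)]\,e^{-m(u)^2/2}\,du\sim\frac{\pi}{15}\frac{\beta^3}{\lambda^2}.\tag{11}
$$
In particular, the lower bound on $\beta$ in Theorem 2 is sharp up to a constant. At fixed $b$ and real $s>0$, Fatou's lemma gives $\liminf_{\lambda\to\infty}L(s)\ge(1+s)\,\mathbb E[m^2;m<b]/b$, uniformly in $\epsilon\le1$. The fixed point is thus also unstable in the limit (6) with $g=0$.

The well is much more robust. Let $H(y,b')=y-\Gamma(b'/y)$, with $y\in I$ and $0\le b'\le b<b_*$. Then $\mu=b'/y\le b/y_*<\mu_*$. The function $\mu|\Gamma'(\mu)|$ increases on $[0,\mu_*]$ and equals $y_*$ at $\mu_*$. Hence, for some $\alpha=\alpha(b)>0$,
$$
\alpha\le\partial_yH=1-\frac{\mu|\Gamma'(\mu)|}{y}\le1,\qquad H(Y(b'),b')=0.\tag{12}
$$
If $|B|\le b$, the drift of $y$ is at least $-H(y,b)-o(1)$ as $\lambda\to\infty$. The region $\{|A|\le b,\ |B|\le b,\ y\ge y_*\}$ is therefore forward invariant, and there $\kappa$ eventually lies within $o(1)$ of $[Y(b),\bar m]$. By the law of large numbers, the same holds for the networks of Theorem 2 at large $N$.

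## V. Stationary distribution of thresholds

We now construct the state that replaces the fixed point. In this state each neuron is adapted to a distribution of values of $y$. In this section and the next, the constants $c,C$ may depend on $b$.

For an adaptation profile $A$, let $p_A\propto e^{-V_\infty(\cdot,A)/T}$ be the Gibbs density on $I$. The free energy
$$
\mathcal F(A)=-T\log\int_Ie^{-V_\infty(y,A)/T}dy
$$
is concave and Lipschitz, and its gradient is the mean rate $\bar\phi(A)=\int\operatorname{sgn}(my-A)\,p_A(y)\,dy$. For $b'\in[0,b]$, the functional $b'\mathcal F(A)-\|A\|^2/2$ therefore has a unique maximizer, which satisfies
$$
A^\circ=b'\,\bar\phi(A^\circ).\tag{13}
$$
Subtract two copies of (13) and pair the result with the difference of the profiles. Concavity of $\mathcal F$ and $|\bar\phi|\le1$ give
$$
\|A^\circ(b_1)-A^\circ(b_2)\|\le|b_1-b_2|.\tag{14}
$$

Write $V^\circ$ and $p^\circ$ for the energy $V_\infty$ and the density at $A^\circ$, and let $U(z)=\int\operatorname{sgn}(y-z)\,p^\circ(y)\,dy$. By (13), the threshold $\vartheta=A^\circ/m$ solves $m\vartheta=b'U(\vartheta)$. Since $U$ is nonincreasing, a neuron is inactive at a level $y>0$ exactly when $m<b'U(y)/y$. With $U_+=\max(U,0)$, this closes the problem:
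$$
V^{\circ\prime}(y)=H\big(y,\,b'U_+(y)\big),\qquad U'=-2p^\circ\ \text{ on } I.\tag{15}
$$

### A. Weak-noise limit

Equations (12) and (15) give $V^{\circ\prime}(y_*)<0<V^{\circ\prime}(1)$. Integration by parts then yields
$$
\int(V^{\circ\prime})^2p^\circ=T\int V^{\circ\prime\prime}p^\circ-T\big[V^{\circ\prime}p^\circ\big]_{y_*}^1\le T .
$$
Take $b'=b$. Using (12) again,
$$
\int\big[y-Y(bU_+(y))\big]^2p^\circ(y)\,dy\le T/\alpha^2.\tag{16}
$$
Under $p^\circ$, the variable $U(y)$ is uniform on $[-1,1]$. The law of $Y(bU_+)$ is then exactly $\nu_b$, so $p^\circ\to\nu_b$ weakly.

It follows that $bU_+(y)$ tends to $b$ for $y<Y(b)$, to $\Lambda(y)$ on $[Y(b),\bar m]$, and to $0$ for $y>\bar m$. The convergence is uniform, because the functions are monotone and the limit is continuous. Since $H(y,\Lambda(y))=0$, Eq. (15) shows that $-V^{\circ\prime}\to v_b$ uniformly on a neighborhood of $I$.

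### B. Absence of deep barriers

Weak noise can explore this landscape only if it has no deep secondary wells. Differentiating (15) gives $V^{\circ\prime\prime}\ge\alpha-Cp^\circ$. Hence $p^\circ\ge\alpha/C$ at every interior local minimum of $p^\circ$. Also $p^\circ\le C/T$ everywhere, because $|V^{\circ\prime}|\le2$.

Given $y\in I$, either $p^\circ\le p^\circ(y)$ on one side of $y$, or there is an interior local minimum with value at most $p^\circ(y)$. In both cases, uniformly in $b'\in[0,b]$,
$$
p^\circ(z)\le\frac CT\,p^\circ(y)\quad\text{for all $z\in I$ on at least one side of $y$.}\tag{17}
$$

## VI. Convergence to the line attractor

This section shows that the network follows the stationary profile, which proves Theorem 1. Let $b_t=\min(T^2t,b)$, let $A^\circ$ be the profile at $b'=b_t$, and put $D=\|A-A^\circ\|$. Then $D(0)=0$, and $\|\dot A^\circ\|\le T^2$ by (14). Since $|\dot A|\le2b<1$ and $g/\lambda\le\epsilon$, Eq. (3) gives
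$$
\|B-A\|\le2\epsilon,\qquad\|\dot B\|\le3.\tag{18}
$$

### A. A Lyapunov inequality

Let $p_t\propto e^{-V(\cdot,B(t))/T}$ on $I$, and define
$$
\Delta(z,t)=V(z,B(t))-V^\circ(z),\qquad \Xi(z,t)=\Delta(z,t)-\int\Delta\,p_t .
$$
Concavity of $V$ and of $V_\infty$ in the profile gives, with $\bar\phi=\bar\phi(A^\circ)$,
$$
\mathbb E[(B-A^\circ)\phi]\le\Delta(y,t)+\frac1\lambda,\qquad \mathbb E[(B-A^\circ)\bar\phi]\ge\int\Delta\,p^\circ\ge\int\Delta\,p_t .
$$
The last inequality holds because $p_t\propto p^\circ e^{-\Delta/T}$. By (3) and (13),
$$
\frac12\frac{d}{dt}D^2=-D^2+b_t\,\mathbb E[(A-A^\circ)(\phi-\bar\phi)]-\mathbb E[(A-A^\circ)\dot A^\circ].
$$
Replacing $A$ by $B$ in the middle expectation costs at most $4\epsilon$. The last term is at most $(D^2+T^4)/2$. Using (6), we obtain
$$
\frac{d}{dt}D^2\le-D^2+3T^3+2b_t\,\Xi(y,t).\tag{19}
$$
The forcing $\Xi$ has mean zero under $p_t$, so we expect it to average out.

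### B. Averaging the fast motion

Stop the process when $y$ first leaves $I$ or $D$ first reaches $4T^{3/2}$. Until then $|\Delta|\le5T^{3/2}$, so $p_t/p^\circ\to1$ uniformly and $p_t$ also satisfies (17). By (18), $|\partial_t\Delta|\le C$ and $|\partial_t\log p_t|\le C/T$.

Appendix A proves the following estimate. Let $f(z,t)$ be nonanticipating and continuous, with $\int fp_t=0$, $|f|\le CT$ and $|\partial_tf|\le C$. Then for each integer $k$, outside an event of probability $2e^{-c/T}$,
$$
\Big|\int_k^tf(y(t'),t')\,dt'\Big|\le T^3\quad\text{for all }t\in[k,k+1]\text{ up to the stopping time.}\tag{20}
$$
After decreasing $c$, a union bound makes (20) valid for all $k\le e^{c/T}+2$, with probability tending to one.

Apply this to $f=b_t\Xi$. Integration by parts on each unit interval gives $|\int_0^te^{t'-t}f\,dt'|\le6T^3$. Equation (19) then yields $D^2\le15T^3$, so $D$ does not cause the stopping.

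The inequality $V''\le1$ converts closeness of energies into closeness of drifts. For every $\delta>0$,
$$
\frac{V(z+\delta)-V(z)}\delta-\frac\delta2\le V'(z)\le\frac{V(z)-V(z-\delta)}\delta+\frac\delta2.\tag{21}
$$
By (15), $z-\bar m\le V^{\circ\prime}(z)\le H(z,b)$. Thus the drift points inward, with magnitude at least $c$, on fixed subintervals of $(y_*,Y(b))$ and of $(\bar m,1)$. The probability that $y$ crosses either subinterval by time $t$ is at most $C(1+t/\epsilon)e^{-c/T}$ (Appendix A). Since $T\log(1/\epsilon)\to0$, the process runs unstopped beyond $e^{c/T}+1$, for a smaller $c$, with probability tending to one.

Part (i) now follows from (21) and Sec. V A. For part (ii), apply (20) to $f=T(F-\int Fp_t)$, where $F$ is continuous and $|F|\le1$. The distribution of $y$ over $[t,t+1]$ then converges to $\nu_b$. By part (i), $\kappa=y+v_b(y)+o(1)$, and $v_b$ vanishes on the support of $\nu_b$. This proves Theorem 1. ∎

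## VII. Noise-free fluctuations

We turn to Theorem 2. The proof bounds a flux from below by the work done by adaptation and from above by the increments of $\kappa$, in the spirit of Onsager-type arguments for fluids [16]. Here $\mathbb E$ and $\mathbb P$ refer to the empirical distribution of the $N$ neurons, and the constants are absolute.

Put $\mu_0=\lambda^{-1/3}$. With probability tending to one, $\mathbb Em<1$ and
$$
\mathbb P(m\le\mu)\le\mu\quad(\mu\ge\mu_0),\qquad \mathbb P(m\le\mu)\ge\mu/2\quad(\mu_0\le\mu\le1).\tag{22}
$$
Fix $h$ and write $S=S(h)$. Let $\langle\cdot\rangle$ be a generalized limit of time averages, along a sequence of times that attains the lower limit defining $S$. It is invariant under time shifts and vanishes on derivatives of bounded functions.

### A. Saturation

Volumes cannot grow indefinitely in a bounded region. Appendix B uses this to show that, for small $\epsilon$ and almost every initial condition,
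$$
\limsup_{t\to\infty}\frac1t\int_0^tR\,dt'\le2.\tag{23}
$$
Take also $3\beta\epsilon\le1$. After a finite transient, Eq. (3) gives $|y|\le1$, $|A|\le b$ and $\lambda|B-A|\le1$. Eventually $|A|\le m+\mu_0$ as well, because beyond that level $A\phi\le0$.

Let $\sigma=\operatorname{sgn}(my-A)$, with $\operatorname{sgn}0=1$, and let $d=|\phi-\sigma|$. Either $\sigma$ is the sign of $x$ or $|x|\le1$, so $d\le C\phi'(x)$. Splitting the population at $m=\mu_0$ and using (10), (22) and (23), we find
$$
\langle\mathbb Ed\rangle\le C\mu_0,\qquad\langle\mathbb E[md]\rangle\le C\mu_0^2.\tag{24}
$$

### B. Flux balance

For each neuron define
$$
\Pi=\frac1{bh}\Big\langle\int_{t_0}^{t_0+h}[\sigma(t)-\sigma(t_0)]\,\dot A(t)\,dt\Big\rangle,
$$
where the average is over $t_0$.

To bound $\Pi$ from above, fix $\mu\ge\mu_0$ and let an auxiliary variable $u$ chase $y$ at speed $2b/\mu$. That is, $u(t_0)=y(t_0)$, $|\dot u|\le2b/\mu$, and $\dot u=(2b/\mu)\operatorname{sgn}(y-u)$ wherever $u\ne y$. Such a path is obtained by smoothing the sign function and applying the Arzelà–Ascoli theorem.

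Let $q=mu-A$ for a neuron with $m\ge\mu$. If $q$ and $\sigma$ have opposite signs, then $y-u$ has the sign $\sigma$, and $\sigma\dot q\ge0$ because $|\dot A|\le2b$. Hence $d|q|/dt\le\sigma\dot q$ almost everywhere. Since $|q(t_0)|=\sigma(t_0)q(t_0)$, integration gives
$$
\int_{t_0}^{t_0+h}[\sigma(t)-\sigma(t_0)]\,(m\dot u-\dot A)\,dt\ge0 .
$$
For $m<\mu$ the same integral is at least $-8bh$. Average over neurons and over $t_0$, using $|\mathbb E[m\sigma]-\kappa|\le\mathbb E[md]$. This gives $\mathbb E\Pi\le(2/\mu)(S+C\mu_0^2)+8\mu$. With $\mu=\max(\sqrt S,\mu_0)$,
$$
\mathbb E\Pi\le C(\sqrt S+\mu_0).\tag{25}
$$

Conversely, a weakly driven neuron keeps its threshold close to $y$, so its adaptation current reverses many times within a lag $h$. Appendix C makes this quantitative:
$$
\mathbb E\Pi\ge c\min(b,\,bh/S)-C\mu_0.\tag{26}
$$

Let $M=\min\{b,(bh)^{1/3}\}$. The hypotheses of Theorem 2 make $M/\mu_0$ larger than any prescribed constant. If $S>M^2$ there is nothing to prove. Otherwise $\min(b,bh/S)\ge M$, and (25) and (26) give $\sqrt S\ge cM$. This proves Theorem 2. ∎

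## VIII. Extension to arbitrary initial adaptation

For small $b$ and somewhat stronger noise, the same profile is reached without a ramp. Write $\ell_b=\bar m-Y(b)=O(b^2)$.

**Proposition 3.** *There is an absolute constant $\theta_0>0$ with the following property. Fix $b\in(0,0.1]$ and hold $\beta=b\lambda$ constant in time. Let $T\to0$ with $T\log(1/\epsilon)\to\theta\in(2\ell_b^2,\theta_0)$ and with $\lambda$ as in (6). Start from $y=\bar m$ and any $B=A$ with $|A|\le b$. Then for each fixed $t$, $\|A(t)-A^\circ\|\le2be^{-t/2}+o(1)$ in probability.*

*Proof.* By (18) and $|A|\le b$, we have $z-\bar m\le V'(z,B)\le H(z,b)+o(1)$ on $I$. The exit estimate then holds with an absolute exponent $\theta_0$, so $y$ remains in $I$ with probability tending to one.

The same bounds show that, up to $o(1)$, the energy $V$ decreases below $Y(b)$, increases above $\bar m$, and varies by at most $\ell_b^2$ in between. Thus $p_t$ satisfies (17) with $C/T$ replaced by $e^{(\ell_b^2+o(1))/T}$. The argument of Appendix A bounds the time integrals of $\Xi$, in probability, by $\sqrt\epsilon\,e^{(\ell_b^2+o(1))/T}$, which tends to zero. Equation (19) did not require $D$ to be small, and integrating it gives the claim. ∎

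## IX. Discussion

At strong coupling, the loss of the static coherent state and the onset of switching are separate transitions. Between them, slow adaptation and weak common noise turn a random rank-one network into a line attractor. On this line, a neuron with $m<\Gamma^{-1}(Y(b))$ is recruited when the overlap passes $\Gamma(m)$. This is the staggering that integrator models impose by design [3]. The adaptation strength sets the length of the line, and the line stays flat as that strength varies.

The mechanism depends on adaptation being driven by the firing rate. With the linear, potential-driven adaptation of Ref. [17] and $g=0$, the profile $a$ becomes proportional to $m$, so all thresholds coincide. The mechanism also involves the whole profile $a(m)$, whereas the reduced model of Ref. [11] retains only one projection of it.

The results have several limits. They are asymptotic: the two leading-order boundaries of Sec. IV cross near $\lambda\approx140$, far above the value $2.8$ used in most simulations of Ref. [11]. Theorem 1 concerns the mean-field equations, and its common noise is supplied externally. The resulting memory is long compared with $\tau_m$, and we make no claim that it lasts as long as $\tau_a$. Theorem 2 requires symmetric connectivity without a random bulk, and takes $\epsilon$ small at fixed $N$. It is only a lower bound. We do not know whether the exponent $2/3$ is attained, or whether the noise-free network also flattens its landscape.

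## Appendix A: Averaging and exit estimates

We prove (20) by the standard Poisson-equation method [18]. Define $\chi(z,t)$ by $\chi(y_*,t)=0$ and
$$
\chi'(z,t)=\frac1T\int_{y_*}^zf(\zeta,t)\frac{p_t(\zeta)}{p_t(z)}\,d\zeta=-\frac1T\int_z^1f(\zeta,t)\frac{p_t(\zeta)}{p_t(z)}\,d\zeta .
$$
Then $T\chi''-V'\chi'=f$. Using the side of $z$ on which (17) holds, we get $|\chi|,|\chi'|\le C/T$ and $|\partial_t\chi|\le C/T^2$. The function $\chi$ is nonanticipating and Lipschitz in $t$, so Itô's formula gives
$$
\int_k^tf\,dt'=\epsilon\,[\chi]_k^t-\epsilon\int_k^t\partial_t\chi\,dt'-\sqrt{2T\epsilon}\int_k^t\chi'\,dw .
$$
The first two terms are $O(\epsilon/T^2)=O(T^6)$. The last is a martingale with quadratic variation at most $C\epsilon/T\le CT^7$. By the exponential martingale inequality, its modulus exceeds $T^3/2$ somewhere on $[k,k+1]$ with probability at most $2e^{-c/T}$.

For the exit estimate, suppose that $V'\ge c$ on $[z_1,z_1+3\ell]$ and that $y(0)\le z_1$. Choose a smooth $\psi$ with $0\le\psi'\le1$, such that $\psi=0$ below $z_1$ and $\psi'=1$ above $z_1+\ell$. Below $z_1+3\ell$, the function $\Psi=e^{c\psi/T}$ satisfies
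$$
T\Psi''-V'\Psi'\le c\psi''\Psi\le Ce^{c\ell/T}.
$$
Since $\Psi(z_1+3\ell)\ge e^{2c\ell/T}$, optional stopping bounds the probability of reaching that point by time $t$ by $(1+Ct/\epsilon)e^{-c\ell/T}$. The lower end of $I$ is treated in the same way.

## Appendix B: Volume bound on the loop gain

We prove (23). In this appendix time is measured in units of $\tau_m$, and constants may depend on everything except $\epsilon$.

Use the coordinates $(y,A,e)$ with $e=B-A$. They map linearly onto $(x,a)$, so it suffices to prove the claim for almost every $(y,A,e)$. Every trajectory enters the convex, forward-invariant set $\mathcal K=\{|y|\le1,\ |A_i|\le b,\ |e_i|\le1\}$. The flow consists of diffeomorphisms, so we may start in $\mathcal K$. On $\mathcal K$ we have $R\ge r_0$ for some $r_0\in(0,1/2]$.

A tangent vector, or the difference $\delta=(\delta y,\delta A,\delta e)$ of two solutions, obeys
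$$
\delta\dot y=(\tilde R-1)\,\delta y+O(|\delta A|+|\delta e|),\qquad\delta\dot A=O(\epsilon|\delta|),\qquad\delta\dot e=-\delta e+O(\epsilon|\delta|),
$$
with $\tilde R\ge r_0$. Let $Z=|\delta y|+K|\delta A|$, with $K$ a large constant. In the cone $|\delta e|\le\sqrt\epsilon\,Z$ we have $\dot Z\ge[-1+r_0-O(\sqrt\epsilon)]Z$. On its boundary, $|\delta e|$ decays at rate at least $1-O(\sqrt\epsilon)$. For small $\epsilon$ the cone is therefore invariant, and $Z$ cannot reach zero within it.

Fix $e(0)$. The cone property shows that the map $(y,A)(0)\mapsto(y,A)(t)$ is injective. It also shows that $\delta e$ is a linear function of $(\delta y,\delta A)$, of norm $O(\sqrt\epsilon)$, on the tangent spaces of the evolved slice. By Liouville's formula, the Jacobian determinant of the map is $\exp\int_0^t[R-1+O(\sqrt\epsilon)]\,dt'$. The image has bounded volume, so
$$
\int\exp\Big[\int_0^t\big(R-\tfrac32\big)\,dt'\Big]\,dy(0)\,dA(0)\le C .
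$$
The initial conditions with $\int_0^kR\,dt'\ge2k$ thus have measure at most $Ce^{-k/2}$. The Borel–Cantelli lemma and Fubini's theorem give (23).

## Appendix C: Lower bound on the flux

We prove (26). Since $|A|\le b$, we have $[\sigma(t)-\sigma(t_0)](b\sigma-A)\ge0$. Every neuron therefore has $\Pi\ge-2\langle d\rangle$.

For a better bound at small $m$, write $\dot A=b\sigma+\rho$ and put
$$
r=\frac{\langle|\rho|\rangle}b\le\frac{m+\mu_0}b+\langle d\rangle,\qquad\xi=\frac{mS}{bh}.
$$
The definition of $\Pi$ gives
$$
\Pi\ge1-r-\frac{\langle|A(t+h)-A(t)|\rangle}{bh}.\tag{C1}
$$

Let $\bar y(t)$ be the mean of $y$ over $[t,t+h]$. Up to a decaying transient, $y$ is an average of time shifts of $\kappa$. The triangle inequality then gives $\langle|y-\bar y|\rangle\le S$ and $h\langle|\dot{\bar y}|\rangle\le2S$.

Let $E=m\bar y-A$ and $\ell=bh/8$. Put $\omega=\operatorname{sgn}E$ where $|E|>\ell$, and $\omega=0$ elsewhere. The derivative of $(|E|-\ell)_+$ averages to zero, so
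$$
\langle\omega\,(m\dot{\bar y}-b\sigma-\rho)\rangle=0 .
$$
The signs $\omega$ and $\sigma$ can be opposite only if $m|y-\bar y|\ge\ell$. Hence $\omega\sigma\ge|\omega|-2m|y-\bar y|/\ell$, and $\langle|\omega|\rangle\le18\xi+r$.

Since $|\dot A|\le2b$,
$$
|A(t+h)-A(t)|\le m|\bar y(t+h)-\bar y(t)|+2\ell+2bh\big(|\omega(t)|+|\omega(t+h)|\big).
$$
Averaging and substituting in (C1) gives $\Pi\ge\frac34-74\xi-5r$.

Let $m_1=\min(b,bh/S)/400$, and note that $\mu_0\le b/400$ by hypothesis. Every neuron with $m\le m_1$ then has $\Pi\ge\frac12-5\langle d\rangle$. By (22) and (24),
$$
\mathbb E\Pi\ge\tfrac12\,\mathbb P(m\le m_1)-C\mu_0\ge\tfrac14m_1-C'\mu_0,
$$
which is (26).
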